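\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newcommand{\GOI}{{\sc goi}}
\newcommand{\ER}{{\sc er}}
\newcommand{\RO}{{\sc ro}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\step}[2]{\medskip\noindent{\sc Step~#1}: {\em #2.}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
\LARGE Context-induced geometries of visual space\\ and the polycrystal problem for distances
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
In Ehm and Wackermann's model of geometric--optical illusions, a pattern (``context'') stretches lengths by a fixed factor along a variable direction, and the percept of a curve (``target'') is a shortest path of the resulting metric. We ask which geometries can be induced in this way in $n$-dimensional space. A context then has fixed principal stretches $\lambda_1\ge\dots\ge\lambda_n$ and an arbitrary smooth field of principal axes. We call a distance attainable if it is a locally uniform limit of the distances of such contexts. For $n=3$ we determine all attainable distances. They are the length distances between $\lambda_3$ and $\lambda_1$ times the Euclidean one whose infinitesimal unit ball contains, almost everywhere, an ellipsoid with all semi-axes at least $1/\lambda_1$ and with their product at least $1/(\lambda_1\lambda_2\lambda_3)$. This solves the three-dimensional polycrystal problem for Riemannian distances. If $\lambda_2>\lambda_3$, the criterion is strictly stronger than the separate bounds on lengths, areas and volumes. In every dimension, attainability of such a length distance is decided by its infinitesimal norms at almost all points, but inscribed ellipsoids describe the attainable norms if and only if $n\le3$ or $\lambda_2=\lambda_n$. The results extend to complete smooth base geometries on convex domains, including the Poincar\'e model.

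\smallskip\noindent
{\em Keywords}: Finsler geometry, G-closure, geometric--optical illusions, John ellipsoid, optimal transport, polycrystal, visual space

\smallskip\noindent
{\em Abbreviations}: \ER: ellipsoid rule, \GOI: geometric--optical illusion, \RO: regression to orthogonality
\end{abstract}

\section{Introduction}

The apparent length and shape of a figure depend on what surrounds it. In the plane this is known from the geometric--optical illusions (\GOI), where an array of lines makes a straight segment look bent or a circle look dented. In space, the search for a single geometry of vision \citep{Lun1950} has given way to the view that the geometry varies with the stimulus \citep{Wag1985}. It is then natural to ask which geometries a stimulus can produce, and which it cannot.

The model of \citet{EW2012,EW2016} makes this a mathematical question. They regard the target as a geodesic of a base geometry, Euclidean for segments and hyperbolic for circles, and its percept as a geodesic of a metric perturbed by the context. They propose this as a general scheme and ask about its scope. Stimulus-dependent metrics also underlie the cortical models of \citet{FSC2018,FMCS2019}. What distinguishes the Ehm--Wackermann metric is that its eigenvalues relative to the base are constant. The context only turns the axes.

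A medium with this property is called a {\em polycrystal}, and the determination of all its possible large-scale behaviors is known as a G-closure problem. If only upper and lower bounds are imposed on a Riemannian metric, every Finsler metric within the bounds occurs as a limit \citep{BBF2002,DP2007}. Fixing the eigenvalues also fixes the volume, which restricts the limits by the results of \citet{BI1995} and \citet{Iva2009}. We shall see that in space there is a further restriction, which couples lengths with volume. We find its exact form and prove that nothing else is required. We also determine all dimensions and eigenvalues for which an answer of the same kind holds.

Section~2 sets up the model and states the results. The proofs are given in the appendices. Section~3 demonstrates the criterion on examples. Section~4 discusses earlier work, the sources of our methods, and what remains open.

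\section{Mathematical model}

\subsection{Preliminary remarks}

Over a Euclidean base, Ehm and Wackermann assign to a curve $x(t)$ the squared speed $|\dot x|^2+2\alpha\langle\dot x,v(x)\rangle^2$. Here $v$ is the unit tangent field of the context lines and $\alpha\ge0$ is the strength of the effect. Motion along the context is penalized, which expresses the hypothesis of regression to orthogonality [\RO]. Put $\lambda=\sqrt{1+2\alpha}$. In three dimensions, \RO\ leads to three kinds of metrics.
\begin{enumerate}
\item[i)] A context of curves with tangent $v$ gives the principal stretches $(\lambda,1,1)$.
\item[ii)] A context of surface elements with normal $\nu$ gives the penalty $2\alpha(|\dot x|^2-\langle\dot x,\nu\rangle^2)$ and the stretches $(\lambda,\lambda,1)$. This is the closer analogue of the planar stimuli, since a target in space generally crosses surfaces but misses curves.
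\item[iii)] Hatched surface elements combine both penalties, with $v\perp\nu$, and give three different stretches.
\end{enumerate}
Our main concern is with (ii) and (iii), where the new restriction appears.

\subsection{Contexts and attainable distances}

Fix $n\ge2$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>0$. A {\em context} is a smooth map $Q:\real^n\to SO(n)$. Its metric is
\begin{equation}\label{metric}
G(\xi)=Q(\xi)^T\Lambda^2Q(\xi),
\end{equation}
and $d_G$ denotes the associated distance. A distance $d$ is {\em attainable} if $d_{G_k}\to d$ locally uniformly for some sequence of contexts. Such a $d$ is a length distance, and
\begin{equation}\label{bounds}
\lambda_n|\xi-\eta|\le d(\xi,\eta)\le\lambda_1|\xi-\eta| .
\end{equation}
By the Arzel\`a--Ascoli theorem, shortest $G_k$-paths between given endpoints subconverge to shortest $d$-paths. Thus $d$ also governs the limits of the predicted percepts.

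We identify a seminorm $N$ with the pseudo-distance $N(\xi-\eta)$, so that we may speak of attainable norms. These form the closure of the set of homogenized norms of periodic contexts (end of Appendix~A), which is the G-closure in the usual sense.

\subsection{Reduction to local norms}

By a theorem of \citet{Kir1994}, a pseudo-distance $\rho$ bounded by a multiple of the Euclidean distance has at almost every $\xi$ a {\em local seminorm} $N_\xi$, characterized by
\begin{equation}\label{kirch}
\rho(\eta,\eta')=N_\xi(\eta-\eta')+o(|\eta-\xi|+|\eta'-\xi|).
\end{equation}
The local norms do not determine a length distance, because its shortest paths may run inside a null set. They do, however, decide whether it is attainable.

\begin{theorem}\label{local}
For any $n$ and $\Lambda$, a length distance satisfying {\rm(\ref{bounds})} is attainable if and only if its local norm $N_\xi$ is attainable for almost every $\xi$.
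\end{theorem}

The proof has three parts. Contexts can be joined along walls so rough that no path can run inside them (Appendix~A). The exceptional set is removed by contracting one direction at a time (Appendix~B). A distance that has come out too large is lowered by inserting short fast segments (Appendix~C).

\subsection{The attainable geometries of three-dimensional space}

For a positive definite matrix $E$ we write $|\eta|_E=\langle\eta,E\eta\rangle^{1/2}$.

\begin{theorem}\label{three}
Let $n=3$. A norm $N$ is attainable if and only if there is a positive definite $E$ with
\begin{equation}\label{crit}
\lambda_3|\cdot|\;\le\;N\;\le\;|\cdot|_E\;\le\;\lambda_1|\cdot|
\qquad\mbox{and}\qquad \sqrt{\det E}\le\lambda_1\lambda_2\lambda_3 .
\end{equation}
Hence a distance on $\real^3$ is attainable if and only if it is a length distance satisfying {\rm(\ref{bounds})} whose local norm admits such an $E$ at almost every point.
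\end{theorem}

The point is that one and the same ellipsoid must obey both the length bound and the volume bound. In terms of $P=E^{-1}$, the test is a convex program: maximize $\log\det P$ subject to $P\ge\lambda_1^{-2}I$ and $\langle f,Pf\rangle\le1$ on the dual unit ball of $N$. We prove necessity by combining minors of orders one, two and three, with the Lagrange multipliers of this program as weights (Appendix~E).

\subsection{The ellipsoid rule in arbitrary dimension}

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $E^{1/2}$. We call $E$ {\em admissible} if
\[
\sigma_1\cdots\sigma_k\le\lambda_1\cdots\lambda_k\qquad(k=1,\dots,n).
\]
A norm $N$ satisfies the {\em ellipsoid rule} [\ER] if $\lambda_n|\cdot|\le N\le|\cdot|_E$ for some admissible $E$. For $n=3$ this is (\ref{crit}), since $\sigma_3\ge\lambda_3$ and the condition for $k=3$ imply the one for $k=2$.

\begin{theorem}\label{rule}
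For any $n$ and $\Lambda$ the following hold.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] Every norm satisfying \ER\ is attainable.
\item[(b)] A Euclidean norm $|\cdot|_E$ is attainable if and only if $E$ is admissible and $E\ge\lambda_n^2I$.
\item[(c)] All attainable norms satisfy \ER\ if and only if $n\le3$ or $\lambda_2=\lambda_n$.
\end{enumerate}
\end{theorem}

If $\lambda_2=\lambda_n$, as in the plane, the necessity of \ER\ is the known volume bound, and we include this case to complete the alternative. If $n\ge4$ and $\lambda_2>\lambda_n$, the rule fails however weak the anisotropy is. By (b), some attainable norm then lies below no attainable Euclidean norm, so no other choice of ellipsoids would repair the rule. Theorems \ref{three} and \ref{rule} are proved in Appendices D to F.

\subsection{Curved base geometries}

Let $H$ be a smooth complete Riemannian metric on an open convex set $\Xi\subset\real^n$. A context $Q:\Xi\to SO(n)$ now has the metric $H^{1/2}Q^T\Lambda^2QH^{1/2}$, and attainability {\em over $H$} is defined as before. For $H=\xi_2^{-2}I$ on the half plane and $\Lambda=\diag(\lambda,1)$ this is the metric of \citet{EW2016}. Appendix~G shows that the base adds no restriction of its own.

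\begin{theorem}\label{base}
A distance $d$ on $\Xi$ is attainable over $H$ if and only if it is a length distance, $\lambda_nd_H\le d\le\lambda_1d_H$, and $N_\xi\circ H(\xi)^{-1/2}$ is an attainable norm for almost every $\xi$.
\end{theorem}

\section{Demonstration by examples}

{\em Expansion of filled space.} By Theorem~\ref{rule}(b), the norm $c\,|\cdot|$ is attainable exactly when $\lambda_n\le c\le(\lambda_1\cdots\lambda_n)^{1/n}$. In three dimensions, the best possible expansion of all distances at once is therefore $(1+2\alpha)^{1/6}$ for a context of curves, and $(1+2\alpha)^{1/3}$ for a context of surface elements. By Theorem~\ref{local}, every continuous conformal factor with values in this range is attainable. For any $\alpha>0$, a context over a Euclidean base can thus imitate a small ball of hyperbolic or of spherical space.

\medskip\noindent
{\em A geometry excluded only by the joint condition.} Let $n=3$ and $\lambda_2>\lambda_3$. Let $C_\theta$ be the set of unit vectors within the angle $\theta>0$ of the first axis, and put
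\[
N(\eta)=\max\Big\{\lambda_3|\eta|,\ \lambda_1\max_{e\in C_\theta}|\langle e,\eta\rangle|\Big\}.
\]
This norm satisfies (\ref{bounds}). Moreover $N\le(1+\theta\lambda_1/\lambda_3)\,|\cdot|_{E_0}$ with $E_0=\diag(\lambda_1^2,\lambda_3^2,\lambda_3^2)$. Measure areas and volumes by means of the largest ellipses and ellipsoids inscribed in the unit ball. For small $\theta$, the norm $N$ then expands all areas by less than $\lambda_1\lambda_2$ and volumes by less than $\lambda_1\lambda_2\lambda_3$. It passes each of the three separate tests.

Nevertheless $N$ is not attainable. It equals $\lambda_1|\cdot|$ on an open cone, so the only matrix that fits the chain of inequalities in (\ref{crit}) is $E=\lambda_1^2I$, and its determinant is too large.

\section{Discussion}

\subsection{Relation to earlier work}

The use of thin fast channels to approximate Finsler metrics goes back at least to \citet{BBF2002}. \citet{DP2007} treat mixtures of two isotropic metrics and give bounds when the volume fractions are prescribed. In dual form, our problem concerns gradients confined to a rotating convex set. It has been studied as a model of plasticity and dielectric breakdown in polycrystals \citep{KL1998,GK2003}, where the results known to us are bounds and particular microstructures. For the different polycrystal problem of conductivity see \citet{ANP2024}. Theorem~\ref{local} is a counterpart for distances of the local representation of G-closures of elliptic operators \citep{Rai2001}. There null sets play no role, whereas here they are the main difficulty.

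Several of our tools are borrowed. Assembling Lipschitz functions into a map by means of John's decomposition is the method of \citet{BI1995}; see also \citet{Iva2009}. Bounding composites by minors is the translation method, and \citet{GK2003} use the determinant in this way. The product inequalities defining admissibility, and the twinned layers realizing them, are familiar from maps with prescribed singular values and from nematic elastomers \citep{DM1999,DD2002}. Maps that stretch a given small planar set were constructed by \citet{FK2019}; we use optimal transport for this purpose. The function defining our walls is a variant of Takagi's.

\subsection{Geometry of visual space}

The theorems describe the range of a model, and we report no observations. The necessary conditions apply to every context of given strength, and so provide a test that needs no knowledge of the field of axes. The sufficient conditions use arbitrarily fine patterns, which an observer may be unable to resolve. We also do not require the surface elements in (ii) and (iii) to fit together into surfaces. Within these limits, the model constrains the perceived geometry through the size and shape of its local unit balls. It constrains neither the sign of the curvature nor, in the limit, the geometry to be Riemannian.

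\subsection{Conclusion and outlook}

In three dimensions, a single inscribed ellipsoid at almost every point decides whether a length distance within the bounds (\ref{bounds}) is attainable. For $n\ge4$ and $\lambda_2>\lambda_n$ we have reduced the question to norms and shown that ellipsoids do not answer it. An explicit description in that case remains open. For applications to perception it would be useful to know how fine a context must be in order to reach a given accuracy.

\section*{Appendix}

\subsection*{A. Joining contexts}

Let $\cP$ be the set of pseudo-distances on $\real^n$ bounded by $\lambda_1|\cdot|$. Let $\cA\subset\cP$ be the set of attainable distances, and $\cD\subset\cP$ the set of pseudo-distances lying below some member of $\cA$. All three sets are compact under locally uniform convergence. They are invariant under Euclidean isometries and under the rescalings $\rho\mapsto r^{-1}\rho(r\,\cdot,r\,\cdot)$. We write $\phi^*\rho=\rho(\phi(\cdot),\phi(\cdot))$, denote closed balls by $B(\xi,r)$, and put $\kappa=2+\lambda_1/\lambda_n$.

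Along a Lipschitz curve $x$, the $\rho$-speed $\lim_{h\to0}\rho(x(t),x(t+h))/|h|$ exists almost everywhere, and its integral is the $\rho$-length \citep[Sect.~2.7]{BBI2001}. Integration along shortest $d$-paths gives the following {\em comparison principle}. If $d$ is a length distance satisfying (\ref{bounds}), and the $\rho$-speed is at most the $d$-speed almost everywhere on every Lipschitz curve, then $\rho\le d$. Note also that an inequality between two pseudo-distances on a closed set $Z$ implies the same inequality between their speeds for almost all $t$ with $x(t)\in Z$.

\step{1}{Patching} We say that $d,d'\in\cA$ {\em agree on} an open set $O$ if $d(\xi,\eta)=d'(\xi,\eta)$ whenever $B(\xi,\kappa|\xi-\eta|)\subset O$. This relation passes to limits. By (\ref{bounds}), shortest paths from $\xi$ to $\eta$ stay in that ball. Hence if two sequences of contexts eventually coincide on each compact subset of $O$, their limits agree on $O$.

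Let $O_i$ be a locally finite family of disjoint open sets, and let $d_i\in\cA$. Then some $d\in\cA$ agrees with $d_i$ on $O_i$ for every $i$. Indeed, a context $Q$ is joined to the constant context $I$ by
\[
Q^s(\xi)=Q(s\xi)\,Q(0)^{-1}e^{sX}\qquad(0\le s\le1),
\]
where $X$ is skew-symmetric and $e^X=Q(0)$. Let the contexts $Q_{i,k}$ produce $d_i$ as $k\to\infty$. On $O_i$ use $Q_{i,k}^s$ with $s=\chi_{i,k}(\xi)$, where the smooth cutoffs $\chi_{i,k}$ have compact support in $O_i$ and are eventually $1$ on each compact subset. Use $I$ elsewhere, and pass to a convergent subsequence.

\step{2}{Rough walls} Let $\|s\|$ be the distance from $s$ to $\zz$, let $j(k)\in\{1,\dots,n\}$ be congruent to $k$ modulo $n$, and put
\[
W(\xi)=\sum_{k\ge1}\frac{\|(k!)^2\,\xi_{j(k)}\|}{k!}.
\]
This function is continuous and $\zz^n$-periodic, with $0\le W<1$. The {\em tiles}
\[
O_m=\{\xi:\ m_i<\xi_i-W(\xi)<m_i+1\ \mbox{ for all } i\}\qquad(m\in\zz^n)
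\]
are disjoint open translates of each other, and $O_m\subset B(m,2\sqrt n)$. We claim that every Lipschitz curve has $\dot x(t)=0$ for almost all $t$ such that $x(t)$ lies in no tile.

It suffices to consider a set $T$ of times on which some $x_i-W(x)$ is constant. Suppose that $t\in T$ is a density point at which $\dot x(t)$ exists and $\dot x_j(t)\ne0$. Take $k$ large with $j(k)=j$, and let $h$ range over $0\le h\le(k!)^{-2}/|\dot x_j(t)|$. Up to an error $o(1)$, the quantity $(k!)^2x_j(t+h)$ runs linearly through one period. Hence for at least half of these $h$, the $k$-th term of $W(x(t+h))$ differs from its value at $t$ by at least $1/(9\,k!)$. For one such $h$ we have $t+h\in T$. The earlier terms and $x_i$ change by $O(h\sum_{l<k}l!)=o(1/k!)$, and the later terms by at most $\sum_{l>k}1/l!=o(1/k!)$. This contradicts the definition of $T$.

Consequently, if $\rho\in\cP$ and $d\in\cA$ satisfy $\rho\le d$ near each point of each tile, then $\rho\le d$ everywhere.

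\step{3}{From small balls to large balls} Define the {\em defect} of $\rho\in\cP$ by
\[
\Delta(\rho;\xi,r)=\min\{\delta\ge0:\ \rho\le d+\delta r\ \mbox{ on } B(\xi,r)\ \mbox{ for some } d\in\cA\}.
\]
Let $\eps>0$. Suppose that $\delta\le1$, that $r\le\delta R$, and that $\Delta(\rho;\eta,r)\le\delta$ for all $\eta\in B(\xi,\kappa R)$. Rescale so that $r=2\sqrt n$. For $m\in\zz^n\cap B(\xi,\kappa R)$ choose $d_m\in\cA$ with $\rho\le d_m+\delta r$ on $B(m,r)$, and let $d\in\cA$ agree with $d_m$ on $O_m$. If $\delta$ is small enough, depending only on $\eps$ and $\Lambda$, then
\begin{equation}\label{unit}
\rho(\eta,\eta')\le d(\eta,\eta')+\frac{\eps}{2\kappa}\qquad\mbox{for }\ \eta\in B(\xi,(\kappa-1)R),\ \ |\eta-\eta'|\le1 .
\end{equation}
Otherwise take counterexamples with $\delta\to0$, hence $R\to\infty$, and translate them by integer vectors so that $\eta$ stays bounded. Along a subsequence, $\eta,\eta',\rho,d$ and all $d_m$ converge. In the limit, $\rho\le d_m$ on $O_m$ and $d$ agrees with $d_m$ on $O_m$, for every $m\in\zz^n$. Step~2 gives $\rho\le d$, a contradiction.

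A shortest $d$-path between two points of $B(\xi,R)$ has Euclidean length at most $2R\lambda_1/\lambda_n$. It therefore stays in $B(\xi,(\kappa-1)R)$, and it splits into at most $2\kappa R$ pieces of length at most $1$. Summing (\ref{unit}) gives part (a) of the following.

\begin{proposition}\label{stab}
(a) For each $\eps>0$ there is $\delta=\delta(\eps)>0$ with this property. If $\rho\in\cP$, $r\le\delta R$, and $\Delta(\rho;\eta,r)\le\delta$ for all $\eta\in B(\xi,\kappa R)$, then $\Delta(\rho;\xi,R)\le\eps$.

(b) If $E(\xi)$ is a continuous Riemannian metric and each norm $|\cdot|_{E(\xi)}$ lies in $\cD$, then $d_E\in\cD$.

(c) If $\rho\in\cD$ and $\phi:\real^n\to\real^n$ is smooth and $1$-Lipschitz, then $\phi^*\rho\in\cD$.
\end{proposition}

For the other parts, note that by (a) and compactness, $\rho\in\cD$ as soon as $\Delta(\rho;\eta,r)\to0$ for $r\to0$, locally uniformly in $\eta$. This gives (b), since $d_E\le|\cdot|_{E(\eta)}+o(r)$ on $B(\eta,r)$. In (c) we may assume $\rho=d_G$ for a context metric $G$. On $B(\eta,r)$ we then have $\phi^*\rho\le|M\,\cdot|+o(r)$ with $M=G(\phi(\eta))^{1/2}D\phi(\eta)$. The $i$-th singular value of $M$ is at most $\lambda_i$, so $|M\,\cdot|$ lies below the distance of a constant context.

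Finally, let $N$ be an attainable norm. Carry out Step~1 periodically, with $d_m=N$ on every tile. This gives periodic metrics $G_k$, and $d_{G_k}\to N$ by Step~2 and the comparison principle. By periodicity, $|d_{G_k}-N|\le\eps_k\to0$ for all pairs of points at most $1$ apart. Splitting segments and shortest paths gives $|d_{G_k}-N|\le\eps_k(\kappa|\cdot|+1)$ for all pairs. Hence the homogenized norms $\lim_{t\to\infty}d_{G_k}(0,t\eta)/t$ tend to $N(\eta)$. Conversely, homogenized norms are attainable by rescaling.

\subsection*{B. Removing the exceptional set}

Let $\rho\in\cP$. Call $\xi$ {\em regular} if (\ref{kirch}) holds with $N_\xi\in\cD$, and suppose that almost every point is regular. We show that $\rho\in\cD$.

\step{1}{A contraction} Let $U\subset\real^k$ be bounded and open, let $Z\subset U$ be compact, and let $\tau>0$. Let $R_0$ be the radius of a ball of volume $\tau^{-k}|U|$. By the theorems of \citet{Bre1991} and \citet{McC1997}, there is a convex function $\psi$ on $\real^k$ with $|\nabla\psi|\le R_0$ whose gradient carries the uniform distribution on $U$ to that on $B(0,R_0)$, and whose pointwise Hessian has determinant $\tau^{-k}$ almost everywhere on $U$. By the inequality of the arithmetic and geometric means, the distributional Laplacian of $\psi$ is at least $k/\tau$ on $U$.

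After mollification, $\psi$ is smooth and convex, $|\nabla\psi|\le R_0$, and $D^2\psi$ has an eigenvalue at least $1/\tau$ at each point of $Z$. Thus $\phi=(\mathrm{id}+\nabla\psi)^{-1}$ is smooth and $1$-Lipschitz, and $|\phi-\mathrm{id}|\le R_0$. Moreover, $D\phi(\xi)$ has a singular value at most $\tau$ whenever $\phi(\xi)\in Z$.

\step{2}{Induction on the rank} We prove that $A^*\rho\in\cD$ for every $1$-Lipschitz affine map $A:\real^n\to\real^n$, by induction on its rank $k$. The case $k=0$ is trivial. Let $k\ge1$, and let $V$ be the image of $A$. By Fubini's theorem and the closedness of $\cD$, we may translate $A$ slightly and assume that almost every point of $V$, in the $k$-dimensional sense, is regular.

Fix $R,\eps>0$, and put $\delta_1=\delta(\eps)$, $\delta_2=\delta(\delta_1)$ and $\tau=\delta_2/(3\lambda_1)$. For $r>0$, call a point $z\in V\cap B(A(0),\kappa R+1)$ {\em good} if $\rho\le N+\delta_1r$ on $B(z,r)$ for some seminorm $N\in\cD$, and {\em bad} otherwise. Within $V$, let $U_r$ be the open $2\kappa r$-neighborhood and $Z_r$ the closed $\kappa r$-neighborhood of the set of bad points. By (\ref{kirch}), each regular point lies outside $U_r$ for all small $r$. Hence $|U_r|\to0$.

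Step~1 gives maps $\phi_r:V\to V$ tending uniformly to the identity. (If there is no bad point, take $\phi_r=\mathrm{id}$.) Put $\Phi=\phi_r\circ A$. For small $r$ we claim that
\begin{equation}\label{claim}
\Delta(\Phi^*\rho;\eta,r)\le\delta_1\qquad\mbox{for all }\ \eta\in B(0,\kappa R).
\end{equation}

If $\Phi(\eta)$ is good, then $\Phi^*\rho\le\Phi^*N+\delta_1r$ on $B(\eta,r)$, and $\Phi^*N\in\cD$ by Proposition~\ref{stab}(c).

If $\Phi(\eta)$ is bad, then $\Phi$ maps $B(\eta,\kappa r)$ into $Z_r$. At each point $\eta'$ of this ball, $D\Phi(\eta')$ is therefore within $\tau$ of a $1$-Lipschitz linear map of rank less than $k$. For small $r'$, uniformly in $\eta'$, it follows that $\Phi$ is within $\frac32\tau r'$ on $B(\eta',r')$ of a $1$-Lipschitz affine map $A'$ of rank less than $k$. On that ball $\Phi^*\rho\le A'^*\rho+\delta_2r'$, and $A'^*\rho\in\cD$ by induction. Thus $\Delta(\Phi^*\rho;\eta',r')\le\delta_2$, and Proposition~\ref{stab}(a) gives (\ref{claim}).

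A second application of Proposition~\ref{stab}(a) gives $\Delta(\Phi^*\rho;0,R)\le\eps$. Letting $r\to0$, then $\eps\to0$, then $R\to\infty$, we obtain $A^*\rho\in\cD$. The choice $A=\mathrm{id}$ yields the result.

\begin{proposition}\label{ae}
If $\rho\in\cP$ and $N_\xi\in\cD$ for almost every $\xi$, then $\rho\in\cD$.
\end{proposition}

\subsection*{C. Lowering a distance}

Let $d\in\cD$ be a length distance with $d\ge\lambda_n|\cdot|$. Among all $d'\in\cA$ with $d'\ge d$, choose one minimizing $\iint d'(\xi,\eta)\,e^{-|\xi|^2-|\eta|^2}d\xi\,d\eta$. We suppose that $d'\ne d$ and derive a contradiction.

\step{1}{Inserting chords} There is a shortest $d$-path $x$, of unit $d$-speed, whose $d'$-speed exceeds $1$ on a set of positive measure. This set is covered by the countably many sets on which $d'(x(s),x(t))\ge(1+1/j)|s-t|$ for all $s$ within $1/j$ of $t$. Hence there are $\eps>0$ and a compact set $T$ of positive measure with
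\begin{equation}\label{gap}
d'(x(s),x(t))\ge(1+\eps)|s-t|=(1+\eps)\,d(x(s),x(t))\qquad(s,t\in T).
\end{equation}
Fix a small $\theta>0$. For small $r$, the set $T\cap(T-\theta r)$ has measure at least $|T|/2$. It therefore contains at least $|T|/(4r)$ points $t_i$ that are mutually at least $r$ apart. Consider the chords from $x(t_i)$ to $x(t_i+\theta r)$. Their lengths are at most $\theta r/\lambda_n$. Since $\theta$ is small, their mutual distances are at least $r/(2\lambda_1)$.

Patch $d'$ with constant contexts on thin neighborhoods of the chords, putting the axis of least stretch along each chord, and let the neighborhoods shrink. We obtain $d_r\in\cA$ which agrees with $d'$ off the chords and equals $\lambda_n|\cdot|$ on each chord. By the comparison principle, $d_r\le d'$.

A shortest $d_r$-path of length $\ell$ meets at most $1+C\ell/r$ chords, where $C$ denotes constants depending only on $\Lambda$. Successively replace its part between the first and last visits to a chord by a piece of that chord. Each such piece has $d'$-length at most $C\theta r$, so
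\[
d'\le(1+C\theta)\,d_r+C\theta r .
\]
We take $\theta$ so small that $C\theta\le\eps$.

\step{2}{Passing to the limit} Let $d''\in\cA$ be a subsequential limit of $d_r$ as $r\to0$. Then $d'/(1+\eps)\le d''\le d'$, and $d''$ agrees with $d'$ off $x(T)$. On $x(T)$ we have $d''\ge d$ by (\ref{gap}). The comparison principle gives $d''\ge d$ everywhere.

Now replace each arc $x([t_i,t_i+\theta r])$ by its chord. The arc has $d'$-length at least $(1+\eps)\theta r$, and the chord has $d_r$-length at most $\theta r$. So the $d_r$-length of the new curve falls short of the $d'$-length of $x$ by at least $\eps\theta|T|/4$. The new curves converge uniformly to $x$. By lower semicontinuity of length, $x$ is shorter for $d''$ than for $d'$. Thus $d\le d''\le d'$ and $d''\ne d'$, contrary to the choice of $d'$.

\begin{proposition}\label{lower}
Every length distance $d\in\cD$ with $d\ge\lambda_n|\cdot|$ is attainable.
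\end{proposition}

Propositions \ref{ae} and \ref{lower} prove the sufficiency in Theorem~\ref{local}. Necessity holds because $N_\xi$ is a limit of translated and rescaled copies of $d$.

\subsection*{D. Construction of the admissible norms}

We use two facts on majorization \citep[5.A.9 and 2.B.1]{MOA2011}, applied to the logarithms of the stretches. First, the stretches of an admissible matrix can be increased, preserving admissibility, until their product is $\lambda_1\cdots\lambda_n$. Second, the resulting list arises from $(\lambda_i)$ by finitely many moves, each replacing two entries $\mu_1\ge\mu_2$ by entries $s_1,s_2\in[\mu_2,\mu_1]$ with $s_1s_2=\mu_1\mu_2$. It thus suffices to show that one move preserves membership in $\cD$.

Put the stretch $\mu_1$ along the $\xi_2$ axis and $\mu_2$ along the $\xi_1$ axis, and rotate this plane by an angle $\vartheta$. The other coordinates are not affected and are omitted. The line element becomes
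\[
a^2(d\xi_2+b\,d\xi_1)^2+(s_1s_2/a)^2\,d\xi_1^2,\qquad a^2=\mu_1^2\cos^2\vartheta+\mu_2^2\sin^2\vartheta,
\]
where $b$ is an odd function of $\vartheta$. Choose $\vartheta_0\in[0,\pi/2]$ with $a=s_2$. Then $a\ge s_2$ for $|\vartheta|\le\vartheta_0$. Let $\vartheta=\vartheta_k(\xi_1)$ alternate between $\vartheta_0$ and $-\vartheta_0$ on intervals of length $1/k$, with smooth monotone transitions of length $1/k^2$. The distance $d_k$ of this metric lies in $\cD$ by Proposition~\ref{stab}(b). The map
\[
\xi\mapsto\Big(\int_0^{\xi_1}\frac{s_2}{a}\,,\ \ \xi_2+\int_0^{\xi_1}b\Big)
\]
is $1$-Lipschitz from $d_k$ to the metric $s_1^2d\xi_1^2+s_2^2d\xi_2^2$, and it tends to the identity locally uniformly. So the latter metric lies in $\cD$. Together with Proposition~\ref{lower}, this gives Theorem~\ref{rule}(a).

\begin{proposition}\label{twin}
If $E$ is admissible, then $|\cdot|_E\in\cD$. Every norm satisfying \ER\ is attainable.
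\end{proposition}

\subsection*{E. Necessary conditions}

Let $N=\lim d_{G_k}$ be an attainable norm, with dual unit ball $B^*$. We use the weak continuity of minors \citep[Theorem~8.20]{Dac2008}: if uniformly Lipschitz maps $U_k$ converge uniformly on a ball to a linear map, then the mean of any minor of $DU_k$ over the ball converges to the corresponding minor of the limit.

\step{1}{Test maps} For $f\in B^*$, the functions
\[
u_{f,k}(\xi)=\min_{|\eta|\le1}\big(\langle f,\eta\rangle+d_{G_k}(\eta,\xi)\big)
\]
converge to $\langle f,\xi\rangle$ uniformly on the unit ball. They satisfy $|G_k^{-1/2}\nabla u_{f,k}|\le1$ almost everywhere.

Suppose first that $N=|\cdot|_E$ with $E=\diag(\sigma_i^2)$, and take $f=\sigma_ie_i$ for $i\le l$. The exterior product of the $l$ gradients has norm at most $\lambda_1\cdots\lambda_l$. Passing to the limit in the leading minor gives $\sigma_1\cdots\sigma_l\le\lambda_1\cdots\lambda_l$. With Proposition~\ref{twin}, this proves Theorem~\ref{rule}(b).

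For general $N$, take finitely many $f_j\in B^*$ and $c_j>0$ such that $S=\sum c_jf_jf_j^T$ is invertible. Put
\[
U_k=S^{-1/2}\sum_jc_j\,u_{f_j,k}\,f_j,\qquad\mbox{so that}\quad U_k(\xi)\to S^{1/2}\xi .
\]
Then $DU_k=JK$, where $J$ has the columns $\sqrt{c_j}\,S^{-1/2}f_j$ and $K$ has the rows $\sqrt{c_j}\,\nabla u_{f_j,k}^T$. Since $JJ^T=I$, the singular values $t_1\ge\dots\ge t_n$ of $DU_k\,G_k^{-1/2}$ satisfy
\begin{equation}\label{hs}
t_1^2+\dots+t_n^2\le\sum_jc_j\qquad\mbox{almost everywhere.}
\end{equation}

\step{2}{The volume bound} Let $\{|\cdot|_E\le1\}$ be the largest ellipsoid in the unit ball of $N$. By the theorem of \citet{Joh1948}, we can choose $S=E$ with $\sum c_j=n$. Then (\ref{hs}) gives $t_1\cdots t_n\le1$, hence $\det DU_k\le\lambda_1\cdots\lambda_n$. In the limit, $\sigma_1\cdots\sigma_n\le\lambda_1\cdots\lambda_n$. All $\sigma_i$ are at least $\lambda_n$. If $\lambda_2=\lambda_n$, it follows that $E$ is admissible.

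\step{3}{The constrained ellipsoid} Now let $n=3$, and normalize $\lambda_1=1$. It suffices to find $E\le I$ with $\sqrt{\det E}\le\lambda_2\lambda_3$ and $qN\le|\cdot|_E$ for each $q<1$, and then to let $q\to1$. Maximize $\log\det P$ subject to
\[
P\ge I,\qquad\max_{f\in qB^*}\langle f,Pf\rangle\le1 .
\]
The feasible set is compact. Since $N\le|\cdot|$, both constraints hold strictly at $P=(1+\eps)I$ for small $\eps$. At the maximizer, the Kuhn--Tucker conditions therefore give
\[
S:=\sum_jc_jf_jf_j^T=P^{-1}+Y,\qquad Y\ge0,\quad Y(P-I)=0,\quad\langle f_j,Pf_j\rangle=1,
\]
with finitely many $f_j\in qB^*$ and $c_j>0$. The symmetric matrices $Y$ and $P$ commute. In a suitable orthonormal basis,
\[
E:=P^{-1}=\diag(\sigma_i^2),\qquad Y=\diag(w_i-1),\qquad w_1\ge w_2\ge w_3\ge1,
\]
and $\sigma_i=1$ whenever $w_i>1$. Thus $S=\diag(w_i\sigma_i^2)$ and $\sum c_j=\mathrm{tr}(PS)=w_1+w_2+w_3$.

\step{4}{A combination of minors} For a $3\times3$ matrix $M$ put
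\[
\Pi(M)=(w_1-w_2)\frac{M_{11}}{\sqrt{w_1}}+(w_2-w_3)\frac{M_{11}M_{22}-M_{12}M_{21}}{\sqrt{w_1w_2}}+w_3\frac{\det M}{\lambda_2\lambda_3\sqrt{w_1w_2w_3}} .
\]
Let $M=DU_k$. Since $G_k\le I$ and $\sqrt{\det G_k}=\lambda_2\lambda_3$, the three minors are at most $t_1$, $t_1t_2$ and $\lambda_2\lambda_3\,t_1t_2t_3$, respectively. With $y_i=t_i/\sqrt{w_i}$ this gives
\[
\Pi(M)\le y_1\big[\,w_1-w_2+(w_2-w_3)y_2+w_3y_2y_3\,\big].
\]
By (\ref{hs}), $\sum w_iy_i^2\le\sum w_i$. Using $2y_2\le1+y_2^2$ and $2y_2y_3\le y_2^2+y_3^2$, we find
\[
(w_2-w_3)y_2+w_3y_2y_3\le\tfrac12\big(w_2-w_3+w_2y_2^2+w_3y_3^2\big)\le w_2+\tfrac12w_1(1-y_1^2).
\]
Hence $\Pi(M)\le\frac12w_1y_1(3-y_1^2)\le w_1$ almost everywhere. By weak continuity, $\Pi(S^{1/2})\le w_1$.

If $w_1>w_2$ then $\sigma_1=1$, and if $w_2>w_3$ then $\sigma_1=\sigma_2=1$. Therefore
\[
\Pi(S^{1/2})=w_1-w_3+w_3\,\frac{\sigma_1\sigma_2\sigma_3}{\lambda_2\lambda_3}.
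\]
It follows that $\sigma_1\sigma_2\sigma_3\le\lambda_2\lambda_3$, as required.

\begin{proposition}\label{nec}
If $n\le3$ or $\lambda_2=\lambda_n$, every attainable norm satisfies \ER.
\end{proposition}

Theorem~\ref{three} follows from Propositions \ref{twin} and \ref{nec} and Theorem~\ref{local}.

\subsection*{F. Failure of the ellipsoid rule}

Let $n\ge4$ and $\lambda_2>\lambda_n$. Let $\mu$ be the geometric mean of $\lambda_2,\dots,\lambda_n$, and use the coordinates $\zeta_1=\lambda_1\xi_1$ and $\zeta_i=\mu\xi_i$ for $i\ge2$.

\step{1}{Tilted layers} Consider the line element
\begin{equation}\label{layers}
d\zeta_1^2+a^{n-2}\,d\zeta_2^2+a^{-1}(d\zeta_3^2+\dots+d\zeta_n^2).
\end{equation}
One of its stretches is $\lambda_1$, and the others have product $\mu^{n-1}$. Since $\mu^l<\lambda_2\cdots\lambda_{l+1}$ for $1\le l\le n-2$, it is admissible when $a$ is close to $1$. Let $a(s)$ be smooth, periodic and non-constant, with values in that range. Denote means over a period by a bar. As $n-2>1$, Jensen's inequality gives $\bar a^{\,n-2}<\overline{a^{n-2}}$. We can therefore fix $c>0$ so small that
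\begin{equation}\label{jensen}
\bar a^{\,n-2}<\beta:=\overline{(c^2+a^{2-n})^{-1}} .
\end{equation}
Substitute $s=k(\zeta_2-c\zeta_1)$ in (\ref{layers}). The resulting distances $d_k$ lie in $\cD$ by Propositions \ref{twin} and \ref{stab}(b). So does a subsequential limit $d$.

Let $j\ge3$ and $p\in\real$, and let $h(s)$ be a continuous periodic solution of
\begin{equation}\label{eik}
(1-ch)^2+a^{2-n}h^2+ap^2=1 .
\end{equation}
This equation says that $\zeta_1+p\zeta_j+k^{-1}\int_0^sh$ has unit gradient in the metric (\ref{layers}). These functions converge uniformly to $\langle f,\zeta\rangle$, where
\[
f=(1-c\bar h)\,e_1+\bar h\,e_2+p\,e_j .
\]
Hence $\langle f,\zeta\rangle$ is $1$-Lipschitz for $d$. Let $N$ be the supremum of $\lambda_n|\xi|$ and of all these $|\langle f,\zeta\rangle|$. Any member of $\cA$ above $d$ also lies above $N$. So $N$ is attainable by Proposition~\ref{lower}.

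\step{2}{No admissible ellipsoid} Suppose that $N\le|\cdot|_E$ with $E$ admissible. In the coordinates $\zeta$ we then have $E_{11}\le1$ and $\det E\le1$. The matrix $P=E^{-1}$ satisfies $\langle f,Pf\rangle\le1$ for all $f$ as above. We use three solutions of (\ref{eik}).

The solution $p=h=0$ gives $E\ge e_1e_1^T$. Together with $E_{11}\le1$, this forces $Ee_1=e_1$, hence $Pe_1=e_1$.

For small $p$, the smaller root is $h=ap^2/(2c)+O(p^4)$. It gives $1-\bar ap^2+P_{jj}p^2+O(|p|^3)\le1$, hence $P_{jj}\le\bar a$ for all $j\ge3$.

For $p=0$, the larger root is $h=2c/(c^2+a^{2-n})$, with $\bar h=2c\beta$. It gives $(1-c\bar h)^2+P_{22}\bar h^2\le1$, hence $P_{22}\le2c/\bar h=1/\beta$.

By Hadamard's inequality and (\ref{jensen}), $\det P\le\bar a^{\,n-2}/\beta<1$. This contradicts $\det E\le1$.

\begin{proposition}\label{fail}
If $n\ge4$ and $\lambda_2>\lambda_n$, some attainable norm violates \ER.
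\end{proposition}

Propositions \ref{nec} and \ref{fail} prove Theorem~\ref{rule}(c).

\subsection*{G. Curved base geometries}

Let $\cA_H$ be the set of distances attainable over $H$. It is compact. Since $H$ is complete, its members are length distances between $\lambda_nd_H$ and $\lambda_1d_H$. Step~1 of Appendix~A and all of Appendix~C hold with $d_H$ in place of the Euclidean distance, after two changes. The homotopy $Q^s$ contracts $\Xi$ to one of its points. The chords are shortest $H$-paths, along which the inserted context puts the axis of least stretch in the tangent direction.

\step{1}{Freezing the base} Fix $z\in\Xi$ and $\eps>0$. An orientation-preserving linear change of coordinates only multiplies $Q$ by a smooth field of rotations, so we may assume $H(z)=I$. On a small ball $B$ about $z$ we have $H\le(1+\eps)^2I$, and the lengths that any context defines over $H$ and over $I$ differ by a factor of at most $1+\eps$. The restriction of a context to $B$ extends to $\real^n$ by a cutoff, and shortest paths between points near $z$ stay in $B$. Hence, on a smaller ball $B'$ about $z$, each member of $\cA_H$ is within the factor $1+\eps$ of a member of $\cA$, and conversely.

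If $d\in\cA_H$ has a local norm at $z$, rescaling now gives $N_z/(1+\eps)\in\cD$ for every $\eps$. By Proposition~\ref{lower}, $N_z$ is attainable. This proves the necessity in Theorem~\ref{base}.

\step{2}{Sufficiency} Let $d$ satisfy the conditions of Theorem~\ref{base}, and put $\rho=d/(1+\eps)$. On $B$, this distance is bounded by $\lambda_1|\cdot|$, and its local norms lie in $\cD$ almost everywhere by Proposition~\ref{stab}(c). Let $\pi$ be the nearest-point projection of $\real^n$ onto $B'$. By Fubini's theorem, for almost every small vector $b$ the map $\pi+b$ sends almost every point to a regular point of $\rho$. The local seminorms of $(\pi+b)^*\rho$ then have the form $N\circ D\pi$ with $N\in\cD$, and so lie in $\cD$. Proposition~\ref{ae} and $b\to0$ give $\pi^*\rho\in\cD$. By Step~1, some $d_z\in\cA_H$ satisfies $d\le(1+\eps)^2d_z$ on $B'$.

Given a compact set $K\subset\Xi$, scale down the tiles of Appendix~A until each tile meeting $K$ lies in one of these neighborhoods $B'$. Patch the corresponding $d_z$. The result $d'\in\cA_H$ satisfies $d\le(1+\eps)^2d'$ for all pairs of points joined by a shortest $d'$-path in $K$. Let $K$ exhaust $\Xi$ and $\eps\to0$. We obtain a member of $\cA_H$ above $d$, and Appendix~C gives $d\in\cA_H$.

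\end{document}
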